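\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3cm,right=3cm,bottom=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\renewcommand{\H}{\mathrm{H}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dP}{\delta_{\mathrm{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Deficit estimates for the logarithm of the density]{Sharp log-Sobolev deficit estimates for the logarithm of the density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For densities $f\ge\alpha>0$, the Gaussian log-Sobolev deficit of $f$ is at least $\alpha/2$ times the Poincar\'e deficit of $\log f$, and this constant is optimal. Dimension-free $W^{1,2}$--stability of $\log f$ follows, also for uniformly log-concave reference measures. In the Gaussian case we prove a two-point gradient estimate that needs no lower bound on $f$, and use it to determine which negative moments of $f$ can take the place of $\alpha$.
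\end{abstract}
\maketitle

\section{Introduction}

Let $\gamma$ be the standard Gaussian measure on $\R^n$. Call $f\ge0$ \emph{admissible} if $\int f\,d\gamma=1$ and $\sqrt f\in W^{1,2}(\gamma)$, and set
\[
\I(f)=\int|\nabla\log f|^2f\,d\gamma,\qquad \H(f)=\int f\log f\,d\gamma .
\]
The logarithmic Sobolev inequality (LSI) of Gross \cite{Gr} and the Poincar\'e inequality assert that the deficits
\[
\delta(f)=\frac12\I(f)-\H(f),\qquad \dP(u)=\int|\nabla u|^2d\gamma-\Var_\gamma(u)
\]
are nonnegative. By a theorem of Carlen \cite{Ca}, $\delta$ vanishes only at the densities $e_b=e^{b\cdot x-|b|^2/2}$ of the translates $\gamma_b$ of $\gamma$. In other words, $\delta(f)=0$ exactly when $\log f$ is affine.

Most stability estimates concern $f$, $\sqrt f$ or the measure $f\,d\gamma$; see the review \cite{BDS}. Dolbeault, Esteban, Figalli, Frank and Loss \cite[Corollary 1.2]{DEFFL} proved that
\begin{equation}\label{deffl}
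\delta(f)\ge\kappa\inf_{b\in\R^n,\,c\in\R}\|\sqrt f-c\sqrt{e_b}\|_2^2
\end{equation}
with an absolute constant $\kappa>0$, where $\|\cdot\|_p$ is the norm of $L^p(\gamma)$. The best constant in each dimension is attained \cite{DS}, but its value is unknown. Estimates that include a gradient have been obtained when $f\,d\gamma$ has a spectral gap \cite{FIL} or satisfies moment bounds \cite{In,BDS}. Without such assumptions they fail for $\sqrt f$ in $W^{1,2}(\gamma)$ \cite{Kim,ELS}. A lower bound on $f$ does not help, as the mixtures $1-s+se_b$ with $s$ small and $|b|$ large show.

Indrei and Kim \cite[Theorem 1.6]{IK} considered $\log f$ instead. Let
\[
d_p(f)=\inf\{\|\log f-L\|_p: L\text{ affine}\}.
\]
Using optimal transport, they showed that if $f\,d\gamma$ is centered and $f\ge\alpha>0$, then
\begin{equation}\label{ik}
d_1(f)\le C(\alpha,n)\,\delta(f)^{1/2}.
\end{equation}
No moment bound is needed, and the constant recorded in their proof is of order $C(n)/\alpha$. We ask how much positivity of $f$ is required for the deficit to control $\log f$, and in which norm the control holds.

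For a pointwise lower bound, the answer is a comparison between the two deficits.

\begin{theorem}\label{t1}
Let $f$ be admissible and $f\ge\alpha>0$. Then
\begin{equation}\label{lower}
\delta(f)\ge\frac\alpha2\,\dP(\log f).
\end{equation}
If in addition $f\le\beta$, then
\begin{equation}\label{upper}
\delta(f)\le\frac\beta2\,\dP(\log f).
\end{equation}
Both constants are optimal for every $n$ and all $0<\alpha<1<\beta$.
\end{theorem}

Let $L_f$ be the affine function for which $\log f-L_f$ and its gradient have mean zero with respect to the reference measure.

\begin{corollary}\label{c1}
Let $f$ be admissible and $f\ge\alpha>0$. Then
\begin{equation}\label{h1}
\|\log f-L_f\|_2^2\le\frac2\alpha\,\delta(f),\qquad
\|\nabla(\log f-L_f)\|_2^2\le\frac4\alpha\,\delta(f).
\end{equation}
Neither $2$ nor $4$ can be replaced by a smaller absolute constant. For all $n$ and $\alpha\in(0,1)$, the best constant in \eqref{ik} lies between $c/\sqrt\alpha$ and $\sqrt{2/\alpha}$, where $c>0$ is absolute.
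\end{corollary}

Thus $W^{1,2}$--stability, which is false for $\sqrt f$ on this class, is true for $\log f$. The proof of \eqref{lower} applies the Bakry--\'Emery gradient bound to $f-\alpha\log f$ in place of $f$, and it uses nothing specific to $\gamma$.

\begin{theorem}\label{t2}
Let $d\nu=e^{-V}dx$ be a probability measure with $V$ smooth and $D^2V\ge\mathrm{Id}$. Define admissibility, $\delta$, $\dP$ and $L_f$ with $\nu$ in place of $\gamma$. Then \eqref{lower} and \eqref{upper} remain valid, and every admissible $f\ge\alpha>0$ satisfies
\[
\int|\log f-L_f|^2d\nu\le\int|\nabla(\log f-L_f)|^2d\nu\le\frac4\alpha\,\delta(f).
\]
\end{theorem}

For such measures, $L^1$ estimates on the density with dimensional constants were recently derived from the stability of the Pr\'ekopa--Leindler inequality \cite{KP,MR}. They need no lower bound on $f$, but they control neither $\log f$ nor a gradient.

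We return to $\gamma$ and remove the lower bound.

\begin{theorem}\label{t3}
Every admissible $f$ satisfies
\begin{equation}\label{two}
\iint\frac{f(x)f(y)}{f(x)+f(y)}\,|\nabla\log f(x)-\nabla\log f(y)|^2\,d\gamma(x)d\gamma(y)\le8\,\delta(f),
\end{equation}
where the integrand is zero if $f(x)f(y)=0$. Conversely, let $W\ge0$ be continuous, symmetric and $1$-homogeneous on $(0,\infty)^2$. If \eqref{two} holds for all admissible $f>0$ with the weight $W(f(x),f(y))$ and a constant $C$, then $W(s,t)\le Cst/(s+t)$.
\end{theorem}

With the weight $f(x)f(y)$, the left side would be twice the variance of $\nabla\log f$ under $f\,d\gamma$, which the deficit does not control. The proof couples two independent Gaussian points to a single noisy observation. The construction is related to the rotation of two independent copies in \cite{Ca}.

Inequality \eqref{two} identifies the negative moments that can replace $\alpha$. We set $2q/(q+1)=2$ when $q=\infty$.

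\begin{theorem}\label{t4}
Let $1\le p<\infty$ and $0<q\le\infty$.
\begin{enumerate}
\item[(i)] If $p\le\frac{2q}{q+1}$, then every admissible $f$ with $1/f\in L^q(\gamma)$ satisfies
\[
\frac2\pi\|\log f-L_f\|_p\le\|\nabla(\log f-L_f)\|_p\le4\,\|1/f\|_q^{1/2}\,\delta(f)^{1/2}.
\]
\item[(ii)] If $p>\frac{2q}{q+1}$, then in no dimension does $d_p(f)^2\le C\|1/f\|_q\,\delta(f)$ hold with a finite $C$. Moreover, there are admissible $f_k$ with $\|1/f_k\|_q$ bounded, $\delta(f_k)\to0$ and $\inf_a\|\nabla\log f_k-a\|_p\to\infty$.
\end{enumerate}
\end{theorem}

In particular, \eqref{ik} holds with the constant $2\pi(\int f^{-1}d\gamma)^{1/2}$. For $p=2$ no finite moment of $1/f$ suffices, and the threshold for $\log f$ itself is exponential integrability.

\begin{theorem}\label{t5}
There is an absolute constant $C$ such that every admissible $f$ with $\int e^{1/(Kf)}d\gamma\le2$, $K>0$, satisfies
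\[
\|\log f-L_f\|_2^2\le CK\,\delta(f).
\]
If $\Phi:[0,\infty)\to[1,\infty)$ is nondecreasing and $\log\Phi(t)=o(t)$ as $t\to\infty$, then there are admissible $f_k$ with $\int\Phi(1/f_k)d\gamma$ bounded, $\delta(f_k)\to0$ and $d_2(f_k)^2/\delta(f_k)\to\infty$.
\end{theorem}

The results so far are independent of \eqref{deffl}. The last two use it, and describe the class $\{f\ge\alpha\}$ further. In \cite[Corollary 1.8]{IK} it is shown that $\delta(f_k)\to0$ forces $f_k\to1$ in $L^1(\gamma)$ for centered densities $f_k\ge\alpha$ with a common integrable majorant. We find the exact rate when no majorant is assumed.

\begin{theorem}\label{t6}
Fix $\alpha\in(0,1)$, and let $\mathcal F_\ep$ be the set of admissible $f\ge\alpha$ with $\delta(f)\le\ep$. The following hold as $\ep\to0$, uniformly in $n$, and also if $\mathcal F_\ep$ is restricted to centered densities.
\begin{enumerate}
\item[(i)] For $2<p<\infty$, with constants depending only on $\alpha$ and $p$,
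\[
\sup_{f\in\mathcal F_\ep}d_p(f)\asymp\Big(\frac{\ep}{\log(1/\ep)}\Big)^{1/p}.
\]
\item[(ii)] $\displaystyle\sup_{f\in\mathcal F_\ep}\|f-1\|_1=(1+o(1))\frac{\log(1/\alpha)}{\sqrt{\pi\log(1/\ep)}}$.
\end{enumerate}
\end{theorem}

Write $\D(\cdot\|\cdot)$ for relative entropy. The mixtures mentioned above show that the deficit does not control $\inf_b\D(f\gamma\|\gamma_b)$ on $\{f\ge\alpha\}$. It does once the arguments are exchanged.

\begin{theorem}\label{t7}
There is an absolute constant $C$ such that every admissible $f\ge\alpha>0$ satisfies
\[
\inf_{b\in\R^n}\D(\gamma_b\|f\gamma)\le\frac C\alpha\,\delta(f).
\]
For each $\alpha\le1/16$ and each $n$, the factor $C/\alpha$ cannot be replaced by a number smaller than $1/(8\alpha)$.
\end{theorem}

Table \ref{table} collects the estimates. The appendix treats lower bounds by a measure with a spectral gap. This gives a common extension of the gradient bound in \eqref{h1} and the inequality of \cite{FIL}.

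\begin{table}[ht]
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Quantity & Class & Rate & Reference\\ \hline\hline
$\log f$ in $W^{1,2}$ & $f\ge\alpha$ & $(\delta/\alpha)^{1/2}$ & Corollary \ref{c1}\\ \hline
$\log f$ in $W^{1,p}$, $1\le p\le\frac{2q}{q+1}$ & $\|1/f\|_q\le K$ & $(K\delta)^{1/2}$ & Theorem \ref{t4}\\ \hline
$\log f$ in $W^{1,p}$, $p>\frac{2q}{q+1}$ & $\|1/f\|_q$ bounded & unstable & Theorem \ref{t4}\\ \hline
$\log f$ in $L^2$ & $\int e^{1/(Kf)}d\gamma\le2$ & $(K\delta)^{1/2}$ & Theorem \ref{t5}\\ \hline
$\log f$ in $L^p$, $2<p<\infty$ & $f\ge\alpha$ & $(\delta/\log\frac1\delta)^{1/p}$ & Theorem \ref{t6}\\ \hline
$f-1$ in $L^1$ & $f\ge\alpha$ & $(\log\frac1\delta)^{-1/2}$ & Theorem \ref{t6}\\ \hline
$\inf_b\D(\gamma_b\|f\gamma)$ & $f\ge\alpha$ & $\delta/\alpha$ & Theorem \ref{t7}\\ \hline
\end{tabular}
\medskip
\caption{Stability under positivity assumptions. The function $\log f$ is taken modulo affine functions.}\label{table}
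\end{table}

\section{Preliminaries}

The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. We extend $\H$ and $\delta$ to functions of arbitrary positive mass by homogeneity, so that $\delta(cg)=c\,\delta(g)$.

\subsection{The semigroup}
Let $\nu$ be as in Theorem \ref{t2}, let $\mathcal L=\Delta-\nabla V\cdot\nabla$, and let $P_t=e^{t\mathcal L}$. For smooth $g$ and $f>0$ that are constant outside a compact set,
\begin{gather}
|\nabla P_tg|\le e^{-t}P_t|\nabla g|,\label{grad}\\
\Var_\nu(g)=2\int_0^\infty\!\!\int|\nabla P_tg|^2d\nu\,dt,\qquad
\H(f)=\int_0^\infty\!\!\int\frac{|\nabla P_tf|^2}{P_tf}\,d\nu\,dt;\label{bruijn}
\end{gather}
see \cite[Chapters 3--5]{BGL}. The measure $\nu$ satisfies the Poincar\'e inequality and LSI with the Gaussian constants. By LSI, $f_k\log f_k$ is uniformly integrable whenever $\sqrt{f_k}$ converges in $W^{1,2}(\nu)$. Hence $\delta$ is continuous along such sequences.

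For $\nu=\gamma$, the formula for $\H(f)$ and the relation $\nabla P_tf=e^{-t}P_t\nabla f$ hold for all admissible $f$. The next identity is, after a change of time, the deficit formula used by Eldan, Lehec and Shenfeld \cite{ELS}.

\begin{lemma}\label{formula}
Let $f$ be admissible, $v=\nabla\log f$ and $v_t=P_t(\nabla f)/P_tf$. Let $X,Y_t$ be jointly Gaussian standard vectors with cross-covariance $e^{-t}\mathrm{Id}$. Then
\[
\delta(f)=\int_0^\infty e^{-2t}\,\bE\big[f(X)|v(X)-v_t(Y_t)|^2\big]\,dt .
\]
\end{lemma}

\begin{proof}
Given $Y_t$, the conditional means of $f(X)$ and $f(X)v(X)$ are $P_tf(Y_t)$ and $P_t(\nabla f)(Y_t)$. The expectation therefore equals $\I(f)-e^{2t}\I(P_tf)$. Now use \eqref{bruijn}.
\end{proof}

\subsection{Properties of the deficit}
Since $\int\nabla f\,d\gamma=\int xf\,d\gamma$, for admissible $f$ and every $b$ we have
\begin{equation}\label{trans}
\delta(f)=\frac12\int|\nabla\log f-b|^2f\,d\gamma-\D(f\gamma\|\gamma_b).
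\end{equation}
So the deficit is unchanged when $f\,d\gamma$ is translated, and for $g$ of any mass
\begin{equation}\label{test}
\delta(g)\le\frac12\int|\nabla\log g-b|^2g\,d\gamma .
\end{equation}
Let $h(s)=-s\log s-(1-s)\log(1-s)$. The convexity of $\I$ and the superadditivity of $t\log t$ give, for admissible $f,g$,
\begin{equation}\label{mix}
\delta((1-s)f+sg)\le(1-s)\delta(f)+s\,\delta(g)+h(s).
\end{equation}
By LSI and the variational formula for entropy, for $g\in W^{1,2}(\gamma_b)$ and $\psi\ge0$,
\begin{equation}\label{dual}
\int g^2\psi\,d\gamma_b\le2\int|\nabla g|^2d\gamma_b+\Big(\int g^2d\gamma_b\Big)\log\int e^\psi d\gamma_b .
\end{equation}

The following consequence of \eqref{deffl} is needed only for Theorems \ref{t6} and \ref{t7}. The idea of cutting the perturbation at a fixed height is taken from \cite{DEFFL}.

\begin{lemma}\label{cut}
For every admissible $f$ there is $b\in\R^n$ such that, with $r=\sqrt{f/e_b}-1$, $r_1=\min\{r,1\}$ and $m=\int(r-1)_+^2d\gamma_b\le1$,
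\[
\int r^2d\gamma_b+\int|\nabla r_1|^2d\gamma_b+m\log\frac em\le C\delta(f).
\]
\end{lemma}

\begin{proof}
The overlap $\int\sqrt{fe_b}\,d\gamma$ is continuous in $b$ and vanishes at infinity. Choose $b$ where it attains its maximum $\theta\le1$. By \eqref{deffl},
\[
m\le\int r^2d\gamma_b=2(1-\theta)\le2(1-\theta^2)\le2\delta(f)/\kappa .
\]
Put $r_2=(r-1)_+$ and $G(r)=(1+r)^2\log(1+r)^2-(1+r)^2+1$. Then $G(r)\le r_2^2\log r_2^2+Cr^2$ for $r\ge-1$. Indeed, $G(r)=O(r^2)$ at zero, and $G(r)-r_2^2\log r_2^2\le Cr\log r$ for large $r$. By \eqref{trans} and LSI for $r_2$,
\begin{align*}
\delta(f)&=\int\big(2|\nabla r_1|^2+2|\nabla r_2|^2-G(r)\big)d\gamma_b\\
&\ge2\int|\nabla r_1|^2d\gamma_b+m\log\frac1m-C\int r^2d\gamma_b .\qedhere
\end{align*}
\end{proof}

\subsection{Test functions}
All our examples are one-dimensional. They apply in $\R^n$ as functions of $x_1$. The deficit is the same, and averaging out the other variables does not increase any of the distances involved.

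Let $\tau_R=\gamma(x<-R)$, so that $\tau_R=e^{-(1/2+o(1))R^2}$ as $R\to\infty$. For $R\ge1$ put
\[
\phi_R(x)=\min\{1,R(-x-R)_+\}.
\]
This function is $R$-Lipschitz and vanishes for $x\ge-R$. Since $\tau_{R+1/R}\ge c\tau_R$, we have $\|\phi_R\|_p^p\ge c\tau_R$.

If $w$ vanishes on $(0,\infty)$ and $L$ is affine, then $\|L\|_p\le C_p\|L1_{x>0}\|_p\le C_p\|w-L\|_p$. Consequently
\begin{equation}\label{half}
\inf_L\|w-L\|_p\ge c_p\|w\|_p\qquad\text{if }w=0\text{ on }(0,\infty).
\end{equation}

Examples can be centered at arbitrarily small cost.

\begin{lemma}\label{center}
Let $f>0$ be admissible. There are centered admissible $f^s\ge(1-s)f$, $0<s<1$, such that as $s\to0$ we have $f^s\to f$ in $L^1(\gamma)$, $\limsup\delta(f^s)\le\delta(f)$ and $\liminf d_p(f^s)\ge d_p(f)$.
\end{lemma}

\begin{proof}
We may assume that the barycenter $z$ of $f\,d\gamma$ is nonzero. Take $f^s=(1-s)f+se_b$ with $b=-(1-s)z/s$. Then $f^s\to f$ in $L^1$ and almost everywhere, and \eqref{mix} bounds the deficit. Along any sequence on which $d_p(f^s)$ is bounded, the minimizing affine functions are bounded in measure, so they have a convergent subsequence. Fatou's lemma gives the last claim.
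\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{t1}]
We prove the inequalities for a general $\nu$ as in Theorem \ref{t2}, without normalizing $f$. By cutoff and mollification, $\sqrt f$ is a limit in $W^{1,2}(\nu)$ of functions $\sqrt\alpha+G_k$ with $0\le G_k\in C_c^\infty$. This preserves an upper bound $\sqrt\beta$, if there is one. The logarithms also converge in $W^{1,2}(\nu)$, since $\log$ is $C^1$ and Lipschitz on $[\sqrt\alpha,\infty)$. We may thus assume that $f$ is smooth and constant outside a compact set.

Let $u=\log f$. Then $\nabla(f-\alpha u)=(f-\alpha)\nabla u$, and $f-\alpha\ge0$. By \eqref{grad} and the Cauchy--Schwarz inequality,
\begin{align*}
|\nabla P_tf|&\le\alpha|\nabla P_tu|+e^{-t}P_t\big((f-\alpha)|\nabla u|\big)\\
&\le\big(\alpha+P_t(f-\alpha)\big)^{1/2}\Big(\alpha|\nabla P_tu|^2+e^{-2t}P_t\big((f-\alpha)|\nabla u|^2\big)\Big)^{1/2}.
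\end{align*}
The first factor is $(P_tf)^{1/2}$. Square, divide by $P_tf$, and integrate in $x$ and $t$. By \eqref{bruijn},
\[
\H(f)\le\frac\alpha2\Var_\nu(u)+\frac12\int(f-\alpha)|\nabla u|^2d\nu ,
\]
which is \eqref{lower}.

If $f\le\beta$, we apply \eqref{grad} to $\beta u-f$ instead and obtain
\begin{align*}
\beta|\nabla P_tu|&\le|\nabla P_tf|+e^{-t}P_t\big((\beta-f)|\nabla u|\big)\\
&\le\beta^{1/2}\Big(\frac{|\nabla P_tf|^2}{P_tf}+e^{-2t}P_t\big((\beta-f)|\nabla u|^2\big)\Big)^{1/2}.
\end{align*}
Hence $\frac\beta2\Var_\nu(u)\le\H(f)+\frac12\int(\beta-f)|\nabla u|^2d\nu$, which is \eqref{upper}.

For optimality, let $\nu=\gamma$ and $\theta\in(\alpha,\beta)$. Choose a Lipschitz admissible $f_0$ that takes values in a compact subset of $(\alpha,\beta)$ and equals $\theta$ on a short interval. Let $\chi\not\equiv0$ be smooth and supported in that interval, and put
\begin{equation}\label{osc}
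g_k=f_0\exp\big(k^{-1/2}\chi(x)\sin kx\big),\qquad A_k=\int|(\log g_k)'|^2d\gamma .
\end{equation}
Then $g_k\to f_0$ uniformly and $A_k\to\infty$, while the contribution to $A_k$ from outside the interval is constant. So $\delta(g_k)\sim\theta A_k/2$ and $\dP(\log g_k)\sim A_k$. For large $k$ the normalization of $g_k$ lies between $\alpha$ and $\beta$. It remains to let $\theta$ tend to $\alpha$ or to $\beta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Let $u=\log f=\sum_ku_k$ be the Hermite decomposition, so that $L_f=u_0+u_1$. Then
\[
\dP(u)=\sum_{k\ge2}(k-1)\|u_k\|_2^2,\qquad\|\nabla(u-L_f)\|_2^2=\sum_{k\ge2}k\|u_k\|_2^2 ,
\]
and \eqref{h1} follows from \eqref{lower}.

For $0<s<1$, the density $f=\sqrt s\,e^{(1-s)x^2/2}$ has infimum $\sqrt s$ and deficit $\frac12(s-1-\log s)$. The left sides of \eqref{h1} are $\frac12(1-s)^2$ and $(1-s)^2$. Letting $s\to1$ shows that $2$ and $4$ are optimal.

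Finally, fix $\alpha<\theta<\min\{1,2\alpha\}$. There is $a>0$ for which $f=\theta e^{ax_+}$ has mass one. By \eqref{test} with $b=a$, we have $\delta(f)\le\theta a^2/4$. On the other hand $d_1(f)=c_0a$, where $c_0=\inf_L\|x_+-L\|_1>0$. Thus $d_1(f)^2\ge2c_0^2\delta(f)/\alpha$. Since $f\ge\theta>\alpha$, Lemma \ref{center} gives the same lower bound for the best constant among centered densities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Inequalities \eqref{lower} and \eqref{upper} were proved above. By the Poincar\'e inequality, it remains to show that
\[
\Var_\nu(\nabla u)\le2\dP(u)\qquad\text{for }u\in W^{1,2}(\nu),
\]
where the variance of a vector is the sum over its coordinates. We use the classical $L^2$ method, as in \cite{CFM}; see \cite{CF} for related estimates.

Assume $\int u\,d\nu=0$, and take all norms in $L^2(\nu)$. For $\varphi\in C_c^\infty$, Bochner's formula gives $\|\mathcal L\varphi\|^2\ge\|D^2\varphi\|^2+\|\nabla\varphi\|^2$. Together with the Poincar\'e inequality for $\nabla\varphi$, this yields
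\begin{align*}
\tfrac12\Var_\nu(\nabla u)&\le\|\nabla u-\nabla\varphi\|^2+\|D^2\varphi\|^2\\
&\le\|\nabla u\|^2+2\int u\,\mathcal L\varphi\,d\nu+\|\mathcal L\varphi\|^2=\dP(u)+\|u+\mathcal L\varphi\|^2 .
\end{align*}
The functions $\mathcal L\varphi$ are dense among the mean-zero elements of $L^2(\nu)$ \cite{CFM}, so the last term can be made arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Denote the left side of \eqref{two} by $\mathcal E$. Let $X,X',Z$ be independent standard Gaussian vectors. For $t\ge t_0=\frac12\log2$, define
\[
Y_t=e^{-t}(X+X')+\sqrt{1-2e^{-2t}}\,Z .
\]
Both $(X,Y_t)$ and $(X',Y_t)$ have the law required in Lemma \ref{formula}. For $s,s'>0$ and vectors $\xi,\xi',\zeta$,
\[
s|\xi-\zeta|^2+s'|\xi'-\zeta|^2\ge\frac{ss'}{s+s'}|\xi-\xi'|^2 .
\]
Apply this with $s=f(X)$, $s'=f(X')$, $\xi=v(X)$, $\xi'=v(X')$ and $\zeta=v_t(Y_t)$, and take expectations. Since $X$ and $X'$ are independent,
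\[
2\,\bE\big[f(X)|v(X)-v_t(Y_t)|^2\big]\ge\mathcal E\qquad(t\ge t_0).
\]
Lemma \ref{formula} now gives $\delta(f)\ge\frac12\mathcal E\int_{t_0}^\infty e^{-2t}dt=\mathcal E/8$.

For the converse, the assumed inequality is homogeneous, so normalization is irrelevant. Use \eqref{osc} with $\chi$ supported in $[-2,-1]$ and a positive Lipschitz $f_0$ that equals $s$ on $(-\infty,-1]$ and $t$ on $[0,\infty)$. Pairs with one point in $[-2,-1]$ and the other in $[0,\infty)$ contribute $(W(s,t)+o(1))A_k$ to the left side, while $\delta(g_k)\sim sA_k/2$. Hence $W(s,t)\le Cs/2$. By symmetry, $W(s,t)\le\frac C2\min\{s,t\}\le Cst/(s+t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
(i) Here $q\ge1$ and $p\le2$. By the monotonicity of the norms of $1/f$, we may decrease $q$ until $2/p=1+1/q$. H\"older's inequality gives $\|\nabla f/f\|_p^2\le\I(f)\|1/f\|_q$. By dominated convergence, $\log(f+\eta)\to\log f$ in $W^{1,p}(\gamma)$ as $\eta\to0$, so $L_f$ is defined.

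Let $v=\nabla\log f$. Jensen's inequality, H\"older's inequality on $\gamma\otimes\gamma$ and \eqref{two} give
\begin{align*}
\|\nabla(\log f-L_f)\|_p^2&\le\|v(x)-v(y)\|_{L^p(\gamma\otimes\gamma)}^2\\
&\le8\delta(f)\Big\|\frac1{f(x)}+\frac1{f(y)}\Big\|_{L^q(\gamma\otimes\gamma)}\le16\,\|1/f\|_q\,\delta(f).
\end{align*}
The remaining bound is Pisier's inequality \cite{Pi}: $\|w\|_p\le\frac\pi2\|\nabla w\|_p$ for mean-zero $w$ and $1\le p\le2$.

(ii) The proposed inequality is unchanged when $f$ is multiplied by a constant. Take $g=e_ae^{\phi_R}$ with $a\ge0$. By \eqref{half} and \eqref{test},
\[
d_p(g)\ge c_p\tau_R^{1/p},\qquad\delta(g)\le\tfrac e2R^2\tau_{R+a}.
\]
If $q=\infty$, choose $a=0$. Then $\|1/g\|_\infty\le1$, and letting $R\to\infty$ forces $p\le2$. If $q<\infty$, then $\|1/g\|_q\le e^{(q+1)a^2/2}$. Choose $R=qa$ and let $a\to\infty$. Comparing the coefficients of $a^2$ in the exponents gives
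\[
-\frac{q^2}p\le\frac{q+1}2-\frac{(q+1)^2}2 ,
\]
that is, $p\le2q/(q+1)$.

For the last assertion, choose $\theta$ with $2/p<\theta<1+1/q$. Put $\eta=\tau_R^{1/q}$, $N=\tau_R^{-\theta/2}$ and
\[
g=\big(1-(1-\sqrt\eta)\phi_R\big)^2\exp\Big(\sin\big(N(-x-R-1/R)_+\big)\Big).
\]
Then $g=1$ for $x\ge-R$ and $\eta/e\le g\le e$ elsewhere. So $\int g\,d\gamma\to1$ and $\|1/g\|_q$ stays bounded as $R\to\infty$. Moreover
\[
\delta(g)\le\tfrac12\I(g)\le C(R^2+\eta N^2)\tau_R\to0 .
\]
Moving left from $-R-1/R$, we have $|(\log g)'|\ge N/2$ on the first third of each successive interval of length $\pi/N$. The Gaussian density decreases in this direction, so these thirds have measure at least $\tau_{R+1/R}/3$. By \eqref{half},
\[
\inf_a\|(\log g)'-a\|_p\ge c_pN\tau_R^{1/p}\to\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
By Markov's inequality, $\gamma(1/f\le2K)>1/2$. By \eqref{two}, this set contains a point $y$ at which the integral in $x$ is at most $16\delta(f)$. Put $a=\nabla\log f(y)$ and $\omega=(1/f+2K)^{-1}$. Let $w=\log f-a\cdot x-a_0$, with $a_0$ chosen so that zero is a median of $w$. Then $w\in L^2(\gamma)\cap W^{1,1}(\gamma)$ and
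\[
\int\omega|\nabla w|^2d\gamma\le16\delta(f).
\]
If $\gamma(A)=s\le1/2$, Jensen's inequality gives
\begin{equation}\label{weight}
\int_A\omega^{-1}d\gamma\le Ks\Big(2+\log\frac2s\Big)\le CKs\log\frac1s .
\end{equation}

We now use Maz'ya's truncation method \cite{Ma}. For $k\in\mathbb Z$, let
\[
s_k=\gamma(w>2^k)\le\tfrac12,\qquad B_k=\{2^k<w\le2^{k+1}\},\qquad E_k=\int_{B_k}\omega|\nabla w|^2d\gamma .
\]
The Gaussian isoperimetric profile is increasing on $[0,1/2]$ and is at least $cs\sqrt{\log(1/s)}$ there. The coarea formula, the Cauchy--Schwarz inequality and \eqref{weight} therefore give
\[
c\,2^ks_{k+1}\sqrt{\log(1/s_{k+1})}\le\int_{B_k}|\nabla w|\,d\gamma\le\big(CKE_ks_k\log(1/s_k)\big)^{1/2}.
\]
Since $s_{k+1}\le s_k$, it follows that $2^ks_{k+1}\le C(KE_ks_k)^{1/2}$. Multiply by $2^k$ and sum over $k$. The sum $S=\sum_k4^ks_k$ is comparable to $\|w_+\|_2^2$, hence finite, and it satisfies $S\le C(K\delta(f)S)^{1/2}$. Thus $\|w_+\|_2^2\le CK\delta(f)$. The same holds for $-w$. This proves the estimate, because $L_f$ is the orthogonal projection of $\log f$ onto the affine functions.

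For the second part, let $\eta\to0$ and set
\begin{gather*}
R^2=\max\{\eta^{-1/2},\,256\log\Phi(2/\eta)\},\qquad a=R^{-1}\log(1/\eta),\\
g=\exp\big(a\max\{x,-R\}+\phi_R\big).
\end{gather*}
Then $\eta R^2\to0$, $a\eta^{-1/8}\to0$, $g\ge\eta$ and $\int g\,d\gamma\to1$. For $x\ge-R/8$ and small $\eta$ we have $1/g\le1+a\eta^{-1/8}|x|\le1+|x|$, so $\Phi(2/g)\le e^{C_\Phi(1+|x|)}$. For $x<-R/8$ we have $\Phi(2/g)\le e^{R^2/256}\le e^{x^2/4}$. Hence $\int\Phi(1/f)d\gamma$ is bounded for $f=g/\int g\,d\gamma$.

The function $\log g-ax$ vanishes for $x\ge-R$ and is at least $\phi_R$. By \eqref{half}, $d_2(f)^2\ge c\tau_R$. By \eqref{test}, $\delta(f)\le C\eta R^2\tau_R=o(\tau_R)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t6}]
Here constants may depend on $\alpha$ and $p$. Put $\ell=\log(1/\ep)$. Let $f\in\mathcal F_\ep$, and take $b,r,r_1,m$ from Lemma \ref{cut}.

Fix $0<\theta<\alpha$. On $\{b\cdot x\le\log\theta\}$ we have $\sqrt f-\sqrt{e_b}\ge\sqrt\alpha-\sqrt\theta$, so this set has measure at most $C_\theta\ep$. The Gaussian tail asymptotics give $|b|\le(1+o(1))\log(1/\theta)/\sqrt{2\ell}$. Since $\theta<\alpha$ is arbitrary,
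\begin{equation}\label{slope}
|b|\le(1+o(1))\frac{\log(1/\alpha)}{\sqrt{2\ell}} .
\end{equation}
Also $\|f-e_b\|_1\le C\sqrt\ep$ and $\|e_b-1\|_1\le\sqrt{2/\pi}\,|b|$. This proves the upper bound in (ii).

For (i), let $w=\log(f/e_b)=2\log(1+r)$ and $G=\{|b\cdot x|\le3|b|\sqrt\ell\}$. From $f\ge\alpha$, $\int f\,d\gamma=1$ and \eqref{slope} we get $\|w\|_{2p}\le C$. As $\gamma(G^c)\le2\ep^4$, it follows that $\int_{G^c}|w|^pd\gamma\le C\ep^2$.

On $G$ we have $c\le e_b\le C$ by \eqref{slope}. Thus $w\ge-C$ there, and $|w|^p\le Cr^2\min\{1,|r|\}^{p-2}$. With $B=\{|r|>\ep^{1/4}\}$, this gives
\[
\int_G|w|^pd\gamma\le C\ep^{1+(p-2)/4}+C\int_Br_1^2\,d\gamma_b+Cm .
\]
Lemma \ref{cut} gives $m\le C\ep$, and then $m\le C\ep/\log(e/m)\le C\ep/\ell$ for small $\ep$. It also gives $\gamma_b(B)\le C\sqrt\ep$. Hence \eqref{dual}, with $g=r_1$ and $\psi=\frac\ell21_B$, yields $\int_Br_1^2d\gamma_b\le C\ep/\ell$. Altogether $d_p(f)^p\le C\ep/\ell$.

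For the lower bound in (i), choose $R$ large with $2R^2\tau_R=\ep$, so that $R^2\sim2\ell$. Let $f$ be the normalization of $e^{\phi_R}$. For small $\ep$ we have $\inf f>\alpha$. Moreover $\delta(f)\le\frac e2R^2\tau_R<\ep$ and $d_p(f)^p\ge c\tau_R\ge c\ep/\ell$.

For the lower bound in (ii), fix $\theta\in(\alpha,1)$. Let $R=\sqrt{2\ell}$, $a=\log(1/\theta)/R$ and $g=e^{a\max\{x,-R\}}$. Then $g\ge\theta$, and $(g-1)/a\to x$ in $L^1(\gamma)$. By \eqref{test}, $\delta(g)\le a^2\tau_R=o(\ep)$. For small $\ep$ the normalization $f$ of $g$ therefore satisfies
\[
\inf f>\alpha,\qquad\delta(f)<\ep,\qquad\|f-1\|_1\sim a\sqrt{2/\pi}=\frac{\log(1/\theta)}{\sqrt{\pi\ell}} .
\]
Now let $\theta\to\alpha$. In both examples the constraints are strict, so Lemma \ref{center} provides centered versions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t7}]
Take $b,r,r_1,m$ from Lemma \ref{cut}, and let $g=f/e_b=(1+r)^2$.

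Suppose first that $|b|^2\le2\log(16/\alpha)$. Treating $r\ge-1/2$ and $r<-1/2$ separately, we find
\[
g-1-\log g\le Cr^2+4r_1^2\log(1+1/g).
\]
Moreover $\int g^{-1}d\gamma_b\le e^{|b|^2}/\alpha\le256/\alpha^3$. By \eqref{dual} and Lemma \ref{cut},
\[
\D(\gamma_b\|f\gamma)=\int(g-1-\log g)\,d\gamma_b\le C\log(e/\alpha)\,\delta(f)\le\frac C\alpha\,\delta(f).
\]

Suppose next that $|b|^2>2\log(16/\alpha)$. Then $2\sqrt{e_b}\le\sqrt\alpha/2$ on $\{b\cdot x<0\}$, so
\[
m=\int(\sqrt f-2\sqrt{e_b})_+^2\,d\gamma\ge\alpha/8 .
\]
Since $m\log(e/m)$ increases on $(0,1]$, Lemma \ref{cut} gives $\alpha\log(1/\alpha)\le C\delta(f)$. In this case we use $\gamma$ itself: $\D(\gamma\|f\gamma)\le\log(1/\alpha)\le C\delta(f)/\alpha$.

For sharpness, let $\alpha\le1/16$. By the continuity of the deficit, there is a probability measure with admissible density, support in some $[-M,M]$ and deficit at most $\alpha$. Let $\sigma_N$ be its translate by $N$, and let $\mu=f\gamma=\alpha\gamma+(1-\alpha)\sigma_N$. By \eqref{mix},
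\[
\delta(f)\le\alpha+h(\alpha)\le2\alpha\log(1/\alpha).
\]
For every Borel set $A$ we have $\D(\gamma_b\|\mu)\ge\gamma_b(A)\log(1/\mu(A))-\log2$. If $|b-N|\ge M$, take $A=\{|x-N|>M\}$, for which $\gamma_b(A)\ge1/2$ and $\mu(A)\le\alpha$. Otherwise take $A=\{x>N+M\}$, for which $\gamma_b(A)\ge\tau_{2M}$ and $\mu(A)\le\tau_N$. For large $N$ we conclude that
\[
\inf_b\D(\gamma_b\|\mu)\ge\frac12\log\frac1\alpha-\log2\ge\frac14\log\frac1\alpha\ge\frac{\delta(f)}{8\alpha}.\qedhere
\]
\end{proof}

\appendix
\section{Lower bounds by a measure with a spectral gap}

Let $c(\lambda)=(1-\lambda+\lambda\log\lambda)/(1-\lambda)^2$ for $\lambda>0$, with $c(1)=1/2$.

\begin{theorem}\label{tA}
Let $\sigma$ be a probability measure such that $\lambda\Var_\sigma(g)\le\int|\nabla g|^2d\sigma$ for all smooth bounded $g$. If $f$ is admissible and $f\gamma\ge\alpha\sigma$ with $\alpha>0$, then
\[
\delta(f)\ge\frac\alpha2\,(1-c(\lambda))\Var_\sigma(\nabla\log f).
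\]
\end{theorem}

For centered $\sigma=f\gamma$ and $\alpha=1$, this is the inequality $\H(f)\le\frac12c(\lambda)\I(f)$ of \cite{FIL}. If $\sigma$ is $\gamma$ conditioned on a convex open set $\Omega$, one may take $\lambda=1$. This localizes \eqref{h1}: whenever $f\ge\alpha$ on $\Omega$,
\[
\inf_a\int_\Omega|\nabla\log f-a|^2d\gamma\le\frac4\alpha\,\delta(f).
\]
The proof combines Lemma \ref{formula} with a maximal correlation bound of Klartag and Ordentlich \cite{KO}, whose short derivation we include.

\begin{proof}[Proof of Theorem \ref{tA}]
Fix $t>0$, and put $\rho=e^{-t}$ and $k=\lambda(1-\rho^2)/\rho^2$. Let $U$ have law $\sigma$, and let $Y=\rho U+\sqrt{1-\rho^2}Z$ with $Z$ an independent standard Gaussian vector. Since $f\gamma\ge\alpha\sigma$, the expectation in Lemma \ref{formula} is at least $\alpha\,\bE|v(U)-v_t(Y)|^2$.

Let $\psi$ be a bounded vector field and $g=P_t\psi$, so that $g(U)=\bE[\psi(Y)\mid U]$. Gaussian integration by parts and Bessel's inequality give
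\[
\Var(\psi(Y)\mid U)\ge\frac{1-\rho^2}{\rho^2}\,\|Dg(U)\|_{\mathrm{HS}}^2 .
\]
The Poincar\'e inequality for $\sigma$ then yields
\[
\bE|v(U)-\psi(Y)|^2\ge\int|v-g|^2d\sigma+k\Var_\sigma(g)\ge\frac k{1+k}\Var_\sigma(v).
\]
By truncation this extends to $\psi=v_t$, because $v_t(Y)$ is square integrable. Finally,
\[
\int_0^\infty e^{-2t}\frac k{1+k}\,dt=\frac12\int_0^1\frac{\lambda(1-s)}{s+\lambda(1-s)}\,ds=\frac{1-c(\lambda)}2 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and geometry of Markov diffusion operators}, Springer, 2014.

\bibitem{BDS} G. Brigati, J. Dolbeault, and N. Simonov, \emph{Logarithmic Sobolev inequalities: a review on stability and instability results}, arXiv:2504.08658.

\bibitem{Ca} E. A. Carlen, \emph{Superadditivity of Fisher's information and logarithmic Sobolev inequalities}, J. Funct. Anal. \textbf{101} (1991), 194--211.

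\bibitem{CFM} D. Cordero-Erausquin, M. Fradelizi, and B. Maurey, \emph{The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems}, J. Funct. Anal. \textbf{214} (2004), 410--427.

\bibitem{CF} T. A. Courtade and M. Fathi, \emph{Stability of the Bakry--\'Emery theorem on $\R^n$}, arXiv:1807.09845.

\bibitem{DEFFL} J. Dolbeault, M. J. Esteban, A. Figalli, R. L. Frank, and M. Loss, \emph{Sharp stability for Sobolev and log-Sobolev inequalities, with optimal dimensional dependence}, Camb. J. Math. \textbf{13} (2025), 359--430.

\bibitem{DS} S. Dovetta and E. Serra, \emph{Existence of optimizers for the sharp stability constant in the logarithmic Sobolev inequality}, arXiv:2606.23225.

\bibitem{ELS} R. Eldan, J. Lehec, and Y. Shenfeld, \emph{Stability of the logarithmic Sobolev inequality via the F\"ollmer process}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{56} (2020), 2253--2269.

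\bibitem{FIL} M. Fathi, E. Indrei, and M. Ledoux, \emph{Quantitative logarithmic Sobolev inequalities and stability estimates}, Discrete Contin. Dyn. Syst. \textbf{36} (2016), 6835--6853.

\bibitem{Gr} L. Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math. \textbf{97} (1975), 1061--1083.

\bibitem{In} E. Indrei, \emph{Sharp stability for LSI}, Mathematics \textbf{11} (2023), 2670.

\bibitem{IK} E. Indrei and D. Kim, \emph{Deficit estimates for the logarithmic Sobolev inequality}, arXiv preprint, 2018.

\bibitem{Kim} D. Kim, \emph{Instability results for the logarithmic Sobolev inequality and its application to related inequalities}, Discrete Contin. Dyn. Syst. \textbf{42} (2022), 4297--4320.

\bibitem{KO} B. Klartag and O. Ordentlich, \emph{The strong data processing inequality under the heat flow}, IEEE Trans. Inform. Theory \textbf{71} (2025).

\bibitem{KP} A. Krist\'aly and A. P\^{\i}rvuceanu, \emph{Quantitative stability for Bakry--\'Emery log-Sobolev and Talagrand inequalities}, arXiv:2608.07996.

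\bibitem{MR} J. M. Machado and J. P. G. Ramos, \emph{A height transportation approach to the quantitative Pr\'ekopa--Leindler inequality}, arXiv:2611.03295.

\bibitem{Ma} V. Maz'ya, \emph{Sobolev spaces}, Springer, 1985.

\bibitem{Pi} G. Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, Lecture Notes in Math., vol. 1206, Springer, 1986, pp. 167--241.

\end{thebibliography}

\end{document}
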